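# When polynomial chaos coefficients on the Stiefel manifold can be identified at the rate $n^{-2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matrix-valued random fields of Nouy and Soize, the $m$ Karhunen–Loève coordinates are a polynomial function of a Gaussian germ of dimension $g$, with coefficients on a compact Stiefel manifold. We ask how accurately these coefficients can be identified from $n$ independent specimens, up to an orthogonal change of the germ. We assume $m\ge2$, a chaos of total degree $p\ge2$, a correctly specified model, and true coefficients outside a null set.

Suppose that $g=m$, that the polynomial has a real critical point (automatic for even $p$), and that the data are exact and determine the Karhunen–Loève coordinates. Then the local minimax rate is $n^{-2}$ for all coefficients at once. The Bayesian posterior attains this rate, whereas maximum likelihood breaks down, at least for odd $p$. The condition on the data holds for an elliptic boundary value problem with one generic load and $m+1$ generic sensors. With Gaussian noise of small known level $\sigma$, and an observation map that is a smooth Lipschitz embedding, the rate is $n^{-2}+\sigma^{3/4}n^{-1/2}$.

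The local minimax risk is at least of order $n^{-1/2}$ if the Stiefel constraint is dropped, if there is no real critical point, or if $g>m$. For $g<m$, finitely many exact observations of the coordinates almost surely determine the coefficients.

## Notations

$|\xi|$: Euclidean norm, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

$\xi\cdot\zeta=\sum_i\xi_i\zeta_i$: bilinear product, also for complex vectors.

$\Xi$, $\gamma$: standard Gaussian vector in $\mathbb R^g$, and its law.

$DP$, $J_P$: Jacobian matrix of $P$, and its determinant when it is square.

$\operatorname{adj}A$: adjugate of the matrix $A$.

$\mathbb O(g)$: orthogonal group.

$\nu\phi$: integral of $\phi$ with respect to $\nu$.

$H$: Hellinger distance, $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

$c$, $C$: positive constants that never depend on the sample size or the noise level.

$a\asymp b$: $cb\le a\le Cb$.

Dimensions of real sets are taken in the semialgebraic sense [4].

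## 1. Introduction

Identifying the law of a random medium requires a collection of specimens, each of which must be prepared and tested. It is therefore important to know how the error decreases with their number $n$. Nouy and Soize [17] proposed a class of non-Gaussian positive-definite random fields for this purpose. The normalized Karhunen–Loève coordinates $\eta\in\mathbb R^m$ of an underlying symmetric field are written as a polynomial $P(\Xi)$ in a Gaussian germ $\Xi\in\mathbb R^g$. The normalization places the chaos coefficients of $P$ on a Stiefel manifold. They are estimated by maximum likelihood and then updated by Bayes' formula. Since the model is finite-dimensional, one would expect an error of order $n^{-1/2}$. We show that the error can be much smaller, and that the Stiefel constraint is essential for this.

On the identification of chaos coefficients, likelihood methods were developed in [8,21], a Bayesian method in [1], and a Wasserstein method in [12]. We know of no minimax rate for the model of [17]. The closest sample-complexity results are those of Chen, Li, Li and Zhang [6]. They give polynomial-time algorithms, in a smoothed setting with $g\ll m$, for homogeneous maps that are quadratic, or of odd degree and low rank. Their methods start from empirical moments, whose errors have order $n^{-1/2}$. The law of $P(\Xi)$ need not determine an exceptional $P$ up to $\mathbb O(g)$. See [2], where correlated copies of the germ are used to remove this ambiguity.

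On non-regular estimation, Ibragimov and Has'minskii [13, Chapter VI] showed that a singularity $|x-\theta|^\alpha$ of a univariate density, with $-1<\alpha<0$, can be located at the rate $n^{-1/(1+\alpha)}$. Our exponent $2$ is their exponent for $\alpha=-1/2$. Related regression problems are treated in [7,20], and the failure of maximum likelihood for unbounded densities is classical [19]. In those models the position of the singularity is an explicit function of the parameter. Here the density is singular along the *caustic* of $P$, its set of critical values. The caustic may have cusps and unbounded branches, and one must find out which parameters it detects.

On the recovery of a map from its critical values, the guiding idea is Chisini's problem for generic coverings of the projective plane [15]. We need only an elementary infinitesimal version, proved below. The use of projection singularities to estimate parameters also appears in particle physics [14].

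We take $m\ge2$ and a chaos of total degree $p\ge2$. The model is assumed to be correctly specified. In particular, the mean and covariance of the underlying field are known. For almost every true $P$, we obtain:

(i) the order of the Hellinger distance from the true law to the other laws of the model, when $g=m$, $P$ has a real critical point, the observation map is a smooth Lipschitz embedding and the noise level $\sigma$ is small (Section 4);

(ii) under the same assumptions, the local minimax and posterior contraction rate $n^{-2}+\sigma^{3/4}n^{-1/2}$, where for $\sigma=0$ the observation map need only be injective almost everywhere (Section 5.1);

(iii) the failure of maximum likelihood for $g=m$, odd $p$ and exact data, a lower bound $n^{-1/2}$ for $g>m$, and exact recovery from finitely many exact values of $\eta$ for $g<m$ (Sections 5.2–5.4).

The mechanism behind (i) and (ii) is a coincidence of dimensions. About $n\delta^{1/2}$ specimens fall within distance $\delta$ of the caustic, so a displacement of order $n^{-2}$ can be detected. The only deformations of $P$ that fix the caustic to first order come from affine changes of the germ. Modulo $\mathbb O(m)$, these have $m+m(m+1)/2$ parameters. That is exactly the number of equations $E\eta=0$, $E\eta\eta^T=I$ defining the Stiefel manifold, and generically these equations remove all such deformations.

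Section 2 describes the model and verifies the injectivity condition for generic loads and sensors. Section 3 contains the algebraic arguments. We make no claim about computational cost.

## 2. The statistical inverse problem

### 2.1. Parameterized class of random fields

Let $\mathcal D\subset\mathbb R^d$ be bounded and open. The $d\times d$ coefficient fields of [17] are

$$
K(\mathbf x,\eta)=\frac{1}{1+\varepsilon}\,\underline L(\mathbf x)^T\{\varepsilon I+K_0(G(\mathbf x,\eta))\}\underline L(\mathbf x),
\qquad
G=G_0+\sum_{i=1}^m\sqrt{\lambda_i}\,\eta_iG_i .
$$

Here $\varepsilon>0$, $\lambda_1\ge\dots\ge\lambda_m>0$, and $\underline L$, $\underline L^{-1}$ are bounded. The $G_i$ are bounded and symmetric, and $G_1,\dots,G_m$ are orthonormal in $L^2$.

The map $K_0$ is either the matrix exponential or $G\mapsto L^TL$. In the second case $L$ is upper triangular, with $L_{jk}=G_{jk}$ for $j<k$ and $L_{jj}=\sqrt{h_j(G_{jj})}$. The functions $h_j$ are positive and strictly increasing, and we assume them locally Lipschitz. In both cases $K_0$ is injective and locally Lipschitz.

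Fix $m\ge2$ and $p\ge2$. Let $\Psi$ list the $N=\binom{g+p}{p}-1$ normalized Hermite polynomials in $g$ variables of total degree $1,\dots,p$. We assume $N>m$, which is automatic for $g\ge m$. The model is $\eta=[y]^T\Psi(\Xi)$ with $[y]^T[y]=I_m$.

We work with maps in place of coefficients. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^g\to\mathbb R^m$ of degree at most $p$, with $\|P\|^2=E|P(\Xi)|^2$. The Stiefel manifold is then

$$
\mathcal S=\{P\in\mathcal P:M(P)=(0,I)\},\qquad M(P)=\big(EP(\Xi),\,EP(\Xi)P(\Xi)^T\big),
$$

and $\|P-Q\|$ is the Frobenius distance between coefficient matrices. The law $\mu_P$ of $P(\Xi)$ is unchanged by orthogonal changes of the germ. We therefore measure errors by

$$
\varrho(P,Q)=\min_{R\in\mathbb O(g)}\|P\circ R-Q\|.
$$

Coupling the germs shows that $\sqrt{\lambda_1}\,\varrho(P,Q)$ bounds the quadratic Wasserstein distance between the two laws of $G$ in $L^2(\mathcal D)$.

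On $\mathcal S$, "almost every" refers to the invariant (Haar) probability measure.

**Remark 1.** The map $(P,b,S)\mapsto b+SP$, with $P\in\mathcal S$, $b\in\mathbb R^m$ and $S$ symmetric positive definite, is a diffeomorphism onto an open subset of $\mathcal P$. Suppose that a property holds almost everywhere in $\mathcal P$ and is invariant under invertible affine maps of the target. Then it holds almost everywhere in $\mathcal S$.

### 2.2. Observations and risk

The data are $n$ independent copies $U^{(1)},\dots,U^{(n)}$ of

$$
U=\mathcal B(P(\Xi))+\sigma W .
$$

The continuous map $\mathcal B:\mathbb R^m\to\mathbb R^q$ and the level $\sigma\in[0,1]$ are known, and $W$ is standard Gaussian and independent of $\Xi$. Write $\nu_P$ for the law of $U$. We use one of two hypotheses.

**(B1)** $\sigma=0$, and $\mathcal B^{-1}(\mathcal B(\eta))=\{\eta\}$ for Lebesgue-almost every $\eta$.

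**(B2)** $\mathcal B$ is a $C^\infty$ embedding with bounded derivative.

Under (B1), the data almost surely determine the $\eta^{(i)}$ whenever $\mu_P$ has a density. The problem then reduces to $\mathcal B=\mathrm{id}$, which satisfies (B2).

The minimax risk over a set $\mathcal V$ is

$$
\mathcal R_n(\mathcal V)=\inf_{\widehat P}\sup_{Q\in\mathcal V}E_Q\,\varrho(\widehat P,Q).
$$

We recall some standard properties of $H$. It is weakly lower semicontinuous, and it does not increase under a Markov kernel. With $\|\nu-\nu'\|_{TV}=\sup_{|\phi|\le1}|\nu\phi-\nu'\phi|$, it satisfies

$$
H^2\le\|\nu-\nu'\|_{TV}\le2H,\qquad H^2(\nu^{\otimes n},\nu'^{\otimes n})\le nH^2(\nu,\nu'), \tag{1}
$$

$$
|\nu\phi-\nu'\phi|^2\le2H^2(\nu,\nu')\,(\nu\phi^2+\nu'\phi^2). \tag{2}
$$

Le Cam's two-point argument and (1) give

$$
Q,Q'\in\mathcal V,\quad nH^2(\nu_Q,\nu_{Q'})\le\tfrac14
\quad\Longrightarrow\quad
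\mathcal R_n(\mathcal V)\ge\tfrac18\varrho(Q,Q'). \tag{3}
$$

We also use Gaussian integration by parts. For a smooth vector field $v$ and a smooth function $F$, both of polynomial growth together with their first derivatives,

$$
E[v\cdot\nabla F]=E[F\,s_v],\qquad s_v(\xi)=\xi\cdot v(\xi)-\operatorname{div}v(\xi). \tag{4}
$$

### 2.3. Observation through the boundary value problem

Let $u(\eta)\in H^1_0(\mathcal D)$ solve $-\operatorname{div}(K(\cdot,\eta)\nabla u)=f$. Given sensors $\ell_1,\dots,\ell_q\in H^{-1}(\mathcal D)$, put $\mathcal B_j(\eta)=\ell_j(u(\eta))$.

We express genericity of the design by drawing it at random, as in the embedding theorems of [3,18]. A Gaussian element is *nondegenerate* if every nonzero continuous linear functional of it has positive variance. Its mean is arbitrary, and its covariance may be arbitrarily small.

**Proposition 1.** *Let $f,\ell_1,\dots,\ell_q$ be independent nondegenerate Gaussian elements of $H^{-1}(\mathcal D)$, drawn once and used for all specimens. Almost surely, $\mathcal B$ has the injectivity property in (B1) if $q\ge m+1$, and is injective if $q\ge2m+1$.*

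*Proof.* Let $Y$ be a random locally Lipschitz map from an open subset of $\mathbb R^a$ to a normed space. Suppose that $\Pr\{\|Y(s)\|\le t\}\le Ct^k$ locally uniformly in $s$, with $k>a$. Then $Y$ almost surely has no zero. Indeed, if $Y$ is $L$-Lipschitz on a cube and vanishes there, then $\|Y\|\le Lt$ at one of the $O(t^{-a})$ points of a $t$-net. This has probability $O(t^{k-a})$.

Let $\mathcal A(\eta):H^1_0\to H^{-1}$ be the elliptic operator. Its inverse is locally Lipschitz in $\eta$. For $\eta\ne\eta'$, the symmetric field $\widetilde K=K(\cdot,\eta)-K(\cdot,\eta')$ is nonzero. For $\phi\in C_c^\infty(\mathcal D)$ and $e\ne0$, the functions $v_j=j^{-1}\phi\cos(j\,e\cdot\mathbf x)$ tend weakly to zero in $H^1_0$, while

$$
\int\nabla v_j\cdot\widetilde K\nabla v_j\longrightarrow\frac12\int\phi^2\,e\cdot\widetilde Ke .
$$

The limit is nonzero for suitable $\phi$ and $e$. Thus $\mathcal A(\eta)-\mathcal A(\eta')$ is not compact, and $\mathcal A(\eta)^{-1}-\mathcal A(\eta')^{-1}$ has infinite rank.

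Consequently, some $2m+1$ linear functionals of $u(\eta)-u(\eta')$ have a nondegenerate joint Gaussian law, uniformly near the given pair. The first paragraph, with $a=2m$, shows that $u$ is almost surely injective.

Fix such an $f$. For $\eta\ne\eta'$, the vector $\mathcal B(\eta)-\mathcal B(\eta')$ is nondegenerate Gaussian in $\mathbb R^q$, with covariance continuous in $(\eta,\eta')$. Taking $a=2m$ proves the second assertion. Fixing $\eta$, taking $a=m$ and applying Fubini's theorem proves the first. ∎

**Remark 2.** We do not verify (B2) for general boundary value problems. One case where it holds is the exponential representation with $f=1$ and $K=k_j(\eta_j)I$ on disjoint open cells $\mathcal D_j$, where $k_j(t)=(\varepsilon+e^{c_jt})/(1+\varepsilon)$ and $c_j>0$. Take $\ell_j(u)=\int\nabla u\cdot\nabla\phi_j$, with $\phi_j\in C_c^\infty(\mathcal D_j)$ of integral one. Then $\mathcal B_j(\eta)=1/k_j(\eta_j)$.

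## 3. Generic polynomial chaos maps and their caustics

In this section $g=m$, except in Lemma 5.

### 3.1. Regular maps

A real zero $\xi$ of $J_P$ is a *fold* if $\nabla J_P(\xi)^T\operatorname{adj}DP(\xi)\ne0$. Equivalently, $DP(\xi)$ has rank $m-1$ and $J_P$ has nonzero derivative along its kernel. A fold is *simple* if no other real critical point has the same image.

To control infinity, we homogenize the derivative. For $\omega=(\omega_0,\omega')$ in the unit sphere $\mathbb S^m\subset\mathbb R\times\mathbb R^m$, put

$$
A_P(\omega)=\omega_0^{p-1}DP(\omega'/\omega_0).
$$

This is a polynomial in $\omega$. On the equator $\omega_0=0$ it equals $DP^{\rm top}(\omega')$, where $P^{\rm top}$ is the homogeneous part of degree $p$.

We call $P$ *regular* if it satisfies the following conditions.

- **(R1)** $P^{\rm top}$ has no nonzero complex zero.
- **(R2)** $J_P$ has degree $m(p-1)$ and is irreducible over $\mathbb C$.
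- **(R3)** $J_P(0)\ne0$, and no complex $\xi\ne0$ satisfies both $P(\xi)=P(0)$ and $\xi\cdot\xi=0$.
- **(R4)** The real critical points that are not simple folds form a set of dimension at most $m-2$.
- **(R5)** $A_P$ is transversal to each manifold of matrices of fixed rank.
- **(R6)** The map $s\mapsto(E[s(\Xi)P(\Xi)^\beta])_{|\beta|\le2}$ sends the polynomials of degree at most $2$ onto $\mathbb R^{\binom{m+2}{2}}$.

For $g=m$, the map in (R6) is then bijective. Condition (R1) implies

$$
|Q(\xi)|\ge c|\xi|^p-C,\qquad \deg(P\circ T)=p\deg T, \tag{5}
$$

for complex $\xi$, all $Q$ near $P$, and every nonconstant polynomial map $T$.

**Lemma 1.** *Almost every $P\in\mathcal S$ is regular.*

*Proof.* All conditions are invariant under invertible affine maps of the target. By Remark 1, we may work in $\mathcal P$.

Conditions (R1), (R2) and (R6) are Zariski open, so one example suffices for each. For (R1), take $P_i=\xi_i^p$. For (R6), take $P=\mathrm{id}$.

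For (R2), take $P_i=a_i(\xi_i)+\xi_{i+1}$ with cyclic indices, where $a_1'(t)=t^{p-1}$ and $a_i'(t)=t^{p-1}-1$ for $i\ge2$. Then

$$
J_P=\xi_1^{p-1}\prod_{i\ge2}(\xi_i^{p-1}-1)+(-1)^{m-1}.
$$

Its reciprocal polynomial in $\xi_1$ satisfies Eisenstein's criterion at the prime $\xi_2-1$.

For (R3), the condition $J_P(0)\ne0$ is clearly generic. The cone $\xi\cdot\xi=0$ has complex dimension $m-1$, while $P(\xi)=P(0)$ imposes $m$ independent linear conditions for each $\xi\ne0$. The offending $P$ therefore lie in a proper algebraic subset.

For (R4), first fix $\xi$. The polynomial $P\mapsto J_P(\xi)$ is irreducible, being the determinant composed with a surjective linear map. Some $P$ has a fold at $\xi$, for instance a translate of $(\xi_1^2,\xi_2,\dots,\xi_m)$. Hence the maps with a non-fold critical point at $\xi$ have codimension at least $2$.

Next fix two distinct points, which by an affine change we may take to be $0$ and $e_1$. The subspace $P(0)=P(e_1)$ has codimension $m$. On it $DP(0)$ is arbitrary, as $P(\xi)=A\xi-\xi_1^2Ae_1$ shows, and by symmetry so is $DP(e_1)$. Thus $J_P(0)$ and $J_P(e_1)$ are irreducible polynomials on this subspace. They are not proportional, because they take the values $0$ and $1$ at

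$$
P=(\xi_1(\xi_1-1),\ \xi_1\xi_2,\ \xi_3,\dots,\xi_m).
$$

Requiring both points to be critical with the same image therefore has codimension at least $m+2$.

Now let the point, or the pair of points, vary. Both incidence sets have dimension at most $\dim\mathcal P+m-2$. Their fibres over almost every $P$ have dimension at most $m-2$, which is (R4).

Finally, $P\mapsto A_P(\omega)$ is surjective for every $\omega$. On the equator this holds because a form of degree $p$ can have any gradient at a given nonzero point. The parametric transversality theorem gives (R5). ∎

We call a regular $P$ *folded* if $J_P$ has a real zero, and *unfolded* otherwise.

**Lemma 2.** *If $p$ is even, every regular map is folded. If $p$ is odd, every map satisfying (R1) is onto $\mathbb R^m$, and the folded and the unfolded maps both have positive measure in $\mathcal S$.*

*Proof.* By (R1) and Bézout's theorem, $P(\xi)=x$ has $p^m$ complex solutions, counted with multiplicity. For real $x$, the nonreal solutions occur in conjugate pairs. This gives surjectivity for odd $p$.

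An unfolded map is a proper local diffeomorphism of $\mathbb R^m$, hence a diffeomorphism. There is then exactly one real solution, of multiplicity one, so $p$ is odd.

The Jacobian changes sign for all maps near $(\xi_1^2,\xi_2,\dots,\xi_m)$. For odd $p$, the map $P=\langle\xi\rangle^{p-1}\xi$ has $A_P=I+(p-1)\omega'\omega'^T$, so nearby maps have no real critical point. Normalizing these examples and using Lemma 1 completes the proof. ∎

### 3.2. Small values of the Jacobian

**Lemma 3.** *Let $P$ be regular. There is an open ball $\mathcal O\subset\mathcal P$ centred at $P$ such that, for $Q\in\mathcal O$, $a\ge0$, $\tau>0$ and $j\in\{2,4\}$,*

$$
E\big[\langle\Xi\rangle^a1_{\{|J_Q|\le\tau\}}\big]\le C_a\tau,
\qquad
E\big[\langle\Xi\rangle^a|J_Q|^{-j}1_{\{|J_Q|>\tau\}}\big]\le C_a\tau^{1-j}. \tag{6}
$$

*If $P$ is folded, its simple folds form a set of dimension $m-1$. If $P$ is unfolded, $\mathcal O$ can be chosen so that $|J_Q|\ge c$ on $\mathbb R^m$ for all $Q\in\mathcal O$.*

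*Proof.* Suppose that $A_P$ has corank $k\ge1$ at $\omega_*$. Choose an invertible block of size $m-k$, and let $X_Q(\omega)$ be its $k\times k$ Schur complement in $A_Q(\omega)$. Near $(P,\omega_*)$ we have $|\det A_Q|\asymp|\det X_Q|$.

By (R5), $X_P$ is a submersion at $\omega_*$. The entries of $X_Q$ can therefore be completed to a coordinate system on a fixed neighbourhood of $\omega_*$, with bounds uniform for $Q$ near $P$.

In a bounded set of $k\times k$ matrices, the set $\{|\det X|\le\tau\}$ has volume at most $C\tau$. To see this, compare with a standard Gaussian matrix. Its absolute determinant is a product of independent chi variables $\chi_1\cdots\chi_k$, where $\chi_1$ has bounded density and $E\chi_i^{-1}<\infty$ for $i\ge2$.

By compactness, $\{|\det A_Q|\le\tau\}$ has spherical measure at most $C\tau$, uniformly for $Q$ near $P$. Under $\omega=(1,\xi)/\langle\xi\rangle$, we have $|\det A_Q(\omega)|\le|J_Q(\xi)|$. The spherical measure becomes $\langle\xi\rangle^{-m-1}d\xi$, which dominates a positive multiple of $\langle\xi\rangle^a\gamma(d\xi)$. This proves the first inequality. The second follows by summing over $2^i\tau<|J_Q|\le2^{i+1}\tau$.

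The local coordinates also show that the zero set of $\det A_P$ has dimension $m-1$ near each of its points. Together with (R4), this proves the assertion for folded maps.

For an unfolded map, the zero set lies in the equator. If it were nonempty, $\det DP^{\rm top}$ would vanish identically, contrary to (R2). Hence $|\det A_Q|\ge c$ on $\mathbb S^m$ for $Q$ near $P$. ∎

### 3.3. Deformations that fix the caustic

At a fold, the range of $DP$ is the tangent hyperplane of the caustic. The next lemma therefore describes the deformations that do not move the caustic to first order.

**Lemma 4.** *Let $P\in\mathcal S$ be regular and folded. Suppose that $\Delta\in\mathcal P$ satisfies $\Delta(\xi)\in\operatorname{range}DP(\xi)$ at every simple fold. Then $\Delta=DP\,v$ for an affine vector field $v$. If $\Delta$ is also tangent to $\mathcal S$, then $v(\xi)=A\xi$ with $A$ skew-symmetric.*

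*Proof.* By Lemma 3 and (R2), the simple folds are Zariski dense in the irreducible hypersurface $J_P=0$. The polynomial vector $(\operatorname{adj}DP)\Delta$ vanishes on them. It therefore equals $J_Pv$ for a real polynomial vector $v$, and

$$
\deg v\le(m-1)(p-1)+p-m(p-1)=1 .
$$

Multiplying by $DP$ and cancelling $J_P$ gives $\Delta=DP\,v$. Write $v=b+A\xi$.

If $\phi$ is a polynomial of degree at most $2$, then $E\phi(Q)$ is constant for $Q\in\mathcal S$. For tangent $\Delta$, (4) gives

$$
0=E[\nabla\phi(P)\cdot\Delta]=E[\phi(P)s_v],
\qquad s_v=b\cdot\xi+\xi\cdot A\xi-\operatorname{tr}A .
$$

By (R6), $s_v=0$. Thus $b=0$ and $A+A^T=0$. ∎

### 3.4. Uniqueness of the orbit

We also need to exclude distant parameters with the same law. The first step is a form of the universal property of normalization.

**Lemma 5.** *Let $F,F':\mathbb C^g\to\mathbb C^k$ be polynomial maps with real coefficients. Suppose that $F$ is proper, $DF(0)$ is injective and $F^{-1}(F(0))=\{0\}$. If the range of $F'$ contains $F(O)$ for a nonempty open set $O\subset\mathbb R^g$, then $F'=F\circ T$ for a real polynomial map $T$.*

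*Proof.* The map $F$ is a finite morphism onto an irreducible variety $X$ of dimension $g$. Properness and local injectivity give $F^{-1}(F(\xi))=\{\xi\}$ for $\xi$ near $0$. Thus $F$ is birational onto $X$, and is its normalization.

The Zariski closure of the range of $F'$ is irreducible, has dimension at most $g$, and contains $X$. So $F'$ is a dominant morphism from a normal variety to $X$, and it factors uniquely through $F$. By uniqueness, the factor is invariant under conjugation. ∎

**Lemma 6.** *If $P$ is regular, $Q\in\mathcal P$ and $\mu_Q=\mu_P$, then $Q=P\circ R$ for some $R\in\mathbb O(m)$.*

*Proof.* The common law has a density, so $J_Q\not\equiv0$. Over a Zariski open subset of $\mathbb C^m$, both maps are finite unramified coverings. Choose a real ball inside this subset and inside $P(\mathbb R^m)$. On it, the real inverse branches $\xi^i(x)$ of $P$ and $\zeta^j(x)$ of $Q$ are analytic and algebraic. Equality of densities reads

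$$
\sum_i\frac{e^{-|\xi^i|^2/2}}{|J_P(\xi^i)|}
=\sum_j\frac{e^{-|\zeta^j|^2/2}}{|J_Q(\zeta^j)|}. \tag{7}
$$

We use a classical fact: exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions. To prove it, divide a shortest relation by its first term and differentiate. Minimality forces $h=e^f$ to be algebraic for some nonconstant algebraic $f$. Restrict to a line on which $f$ is nonconstant. On a compact Riemann surface carrying $f$ and $h$, we then have $df=dh/h$. This is impossible, since $df$ has a multiple pole and $dh/h$ has only simple poles.

Group the terms of (7) whose exponents differ by constants. The coefficients on the left are positive, so the group containing $\xi^1$ must contain a term from the right. Thus $|\xi^1|^2=|\zeta^j|^2+\kappa$ for some $j$ and some constant $\kappa$.

By (5) and (R3), Lemma 5 applies to

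$$
F(\xi)=(P(\xi),\xi\cdot\xi),\qquad F'(\zeta)=(Q(\zeta),\zeta\cdot\zeta+\kappa).
$$

It gives $Q=P\circ T$ and $|T(\zeta)|^2=|\zeta|^2+\kappa$. By (5), $T$ is affine. The last identity then makes it linear and orthogonal. ∎

## 4. Hellinger distance between laws of the model

Throughout this section, $g=m$, $P\in\mathcal S$ is regular, and (B2) holds. Define the increasing function

$$
\Omega_\sigma(\delta)=\frac{\delta^2}{(\delta+\sigma)^{3/2}},\qquad \Omega_\sigma(0)=0 .
$$

It satisfies

$$
t^{1/2}\Omega_\sigma(\delta)\le\Omega_\sigma(t\delta)\le t^2\Omega_\sigma(\delta)\qquad(t\ge1). \tag{8}
$$

### 4.1. Upper bound

We integrate by parts away from the critical set, as in the total variation estimates of [5,16]. The general estimates there have exponents that deteriorate with the degree. For regular maps, (6) avoids this loss.

**Lemma 7.** *For $Q,Q'\in\mathcal O$ and $\delta=\|Q-Q'\|$,*

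$$
H^2(\nu_Q,\nu_{Q'})\le C\,\Omega_\sigma(\delta).
$$

*If $P$ is unfolded, then $H^2(\mu_Q,\mu_{Q'})\le C\delta^2$.*

*Proof.* Put $\Delta=Q'-Q$, $Q_t=Q+t\Delta$ and $J_t=J_{Q_t}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. For $\tau>0$, set

$$
\chi_t=\chi(J_t/\tau),\qquad v_t=\frac{\chi_t}{J_t}(\operatorname{adj}DQ_t)\Delta .
$$

Then $DQ_t\,v_t=\chi_t\Delta$. Since $J_t$ has polynomial growth and $\tau^{-1}\le2|J_t|^{-1}$ wherever $\chi'(J_t/\tau)\ne0$, there is a fixed $a$ such that

$$
|s_{v_t}|+|\partial_t\chi_t|\le C\delta\,\langle\xi\rangle^aJ_t^{-2}1_{\{|J_t|>\tau\}}. \tag{9}
$$

For $\phi\in C_c^\infty$ with $|\phi|\le1$, (4) yields

$$
\frac{d}{dt}E[\phi(Q_t)\chi_t]=E[\phi(Q_t)(s_{v_t}+\partial_t\chi_t)].
$$

By (6) and (9), its modulus is at most $C\delta/\tau$. Removing the cutoff at $t=0$ and $t=1$ costs at most $C\tau$. Taking $\tau=\delta^{1/2}$ gives

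$$
H^2(\nu_Q,\nu_{Q'})\le\|\mu_Q-\mu_{Q'}\|_{TV}\le C\delta^{1/2}. \tag{10}
$$

For $\sigma>0$, the density of $\nu_{Q_t}$ is $\rho_t(u)=E\varphi_\sigma(u-\mathcal B(Q_t))$, where $\varphi_\sigma$ is the density of $\sigma W$. Differentiate in $t$, split $\Delta=DQ_tv_t+(1-\chi_t)\Delta$, and apply (4) to the first part. This gives

$$
\frac{\partial_t\rho_t}{\rho_t}(u)
=E\Big[s_{v_t}+(1-\chi_t)\sigma^{-1}W\cdot D\mathcal B(Q_t)\Delta\ \Big|\ \mathcal B(Q_t)+\sigma W=u\Big].
$$

Jensen's inequality, (6) and (9) bound the Fisher information:

$$
I_t=\int\frac{(\partial_t\rho_t)^2}{\rho_t}\le C\delta^2(\tau^{-3}+\tau\sigma^{-2}).
$$

Take $\tau=\sigma^{1/2}$ and use $H\le\frac12\int_0^1\sqrt{I_t}\,dt$. We obtain $H^2\le C\delta^2\sigma^{-3/2}$. Together with (10), this proves the first assertion.

If $P$ is unfolded, a small fixed $\tau$ gives $\chi_t\equiv1$. Then $I_t\le C\delta^2$ for every $\sigma>0$. Take $\mathcal B=\mathrm{id}$ and let $\sigma\to0$. ∎

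### 4.2. Lower bound

The tangent space to the $\mathbb O(m)$-orbit of $P$ consists of the maps $DP\,A\xi$ with $A$ skew-symmetric. It has dimension $m(m-1)/2$, because $J_P\not\equiv0$. Its codimension in $T_P\mathcal S$ is therefore $r=m(N-m)$.

Choose a smooth family $P_\theta\in\mathcal S$, for $\theta$ near $0$ in $\mathbb R^r$, with $P_0=P$ and tangent space complementary to that of the orbit. For small $\theta$, the map $(\theta,R)\mapsto P_\theta\circ R$ is a local diffeomorphism into $\mathcal S$.

**Lemma 8.** *If $P$ is folded, there are $\theta_0,\sigma_0>0$ such that*

$$
H^2(\nu_{P_\theta},\nu_{P_{\theta'}})\ge c\,\Omega_\sigma(|\theta-\theta'|)
\qquad(|\theta|,|\theta'|\le\theta_0,\ \sigma\le\sigma_0).
$$

*Proof.* Write $\theta'=\theta+\delta e$, with $\delta>0$ and $|e|=1$. By compactness, it suffices to treat $e$ near a given unit vector $e_*$. Lemma 4 provides a simple fold $\xi_*$ such that

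$$
\partial_{e_*}P_\theta(\xi_*)\big|_{\theta=0}\notin\operatorname{range}DP(\xi_*). \tag{11}
$$

*Step 1: normal form.* Choose affine target coordinates $x=(x',x_m)$ in which $P(\xi_*)=0$ and the range in (11) is $\{x_m=0\}$. Let $u_*=\mathcal B(P(\xi_*))$, and let $\pi$ be a smooth local left inverse of $\mathcal B$, defined near $u_*$. For small $\vartheta\in\mathbb R^r$ and $z\in\mathbb R^q$, the map

$$
F_{\vartheta,z}=\pi(\mathcal B\circ P_\vartheta+z)
$$

is defined near the finite real set $P^{-1}(0)$, and $F_{0,0}=P$. Since the fold is simple, $F_{\vartheta,z}$ is a local diffeomorphism near every point of this set other than $\xi_*$.

Near $\xi_*$, use its first $m-1$ components as coordinates. The fold condition says that the last component has a nondegenerate critical point in the remaining variable. The Morse lemma with parameters gives source coordinates $(x',t)$, depending smoothly on $(\vartheta,z)$, in which

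$$
F_{\vartheta,z}(x',t)=\big(x',\ \zeta_{\vartheta,z}(x')+t^2\big), \tag{12}
$$

after reversing $x_m$ if necessary.

The last component of $P$ has zero gradient at $\xi_*$. Hence, at the base point, $\partial_{e_*}\zeta$ is the last component of the vector in (11), which is nonzero. After shrinking all neighbourhoods, $\partial_e\zeta_{\vartheta,z}(x')$ has a fixed sign and modulus at least $c$. Let $L\ge1$ be a Lipschitz constant of $\zeta$ in $(\vartheta,z)$.

*Step 2: a test function.* Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi'\le0$ on $[-1,\infty)$ and $\psi'=-1$ on $[-1,2]$. Choose a smooth cutoff $0\le\beta\le1$ on $\mathbb R^q$ that equals one near $u_*$ and has small support. For small $w>0$, put

$$
\phi(u)=\beta(u)\,\psi\Big(\frac{x_m-\zeta_{\theta,0}(x')}{w}\Big),\quad x=\pi(u),
\qquad
\Phi(\vartheta,z)=E\phi(\mathcal B(P_\vartheta(\Xi))+z).
$$

Suppose that $\vartheta$ is small, that $|z|\le z_0$ with $z_0$ small, and that $\mathcal B(P_\vartheta(\xi))+z\in\operatorname{supp}\beta$. Then $P_\vartheta(\xi)$ is close to $0$, because $\mathcal B$ is an embedding. By (5) and compactness, $\xi$ is close to $P^{-1}(0)$. We may therefore change variables using Step 1:

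$$
\Phi=\int a\,\psi\Big(\frac{\zeta_{\vartheta,z}(x')-\zeta_{\theta,0}(x')+t^2}{w}\Big)dx'dt
+\int b\,\psi\Big(\frac{x_m-\zeta_{\theta,0}(x')}{w}\Big)dx . \tag{13}
$$

The amplitudes $a(x',t;\vartheta,z)$ and $b(x;\vartheta,z)$ contain $\beta$, the Gaussian density and the Jacobians. They are smooth and nonnegative, have uniformly compact support, and do not depend on $w$ or $\theta$. Moreover, $a\ge c$ for $(x',t)$ in a fixed neighbourhood of $0$.

For every real $s$, the set $\{t:s+t^2\in w\operatorname{supp}\psi\}$ has length at most $Cw^{1/2}$. Differentiate (13) with respect to $\vartheta$ in the direction $e$. The derivatives of the amplitudes contribute $O(w^{1/2})$, so

$$
\partial_e\Phi=\frac1w\int a\,\partial_e\zeta_{\vartheta,z}\;
\psi'\Big(\frac{\zeta_{\vartheta,z}-\zeta_{\theta,0}+t^2}{w}\Big)dx'dt+O(w^{1/2}).
$$

For $|z|\le z_0$, it follows that

$$
|\partial_e\Phi|\le Cw^{-1/2},\qquad E\phi^2(\mathcal B(P_\vartheta(\Xi))+z)\le Cw^{1/2}. \tag{14}
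$$

Suppose in addition that $L(|\vartheta-\theta|+|z|)\le w$. The argument of $\psi'$ is then at least $-1$, and it is at most $2$ for $t^2\le w$. The integrand has one sign, and therefore

$$
\pm\partial_e\Phi\ge cw^{-1/2}-Cw^{1/2}, \tag{15}
$$

with a fixed sign. For $|z|>z_0$ we use only $|\partial_e\Phi|\le C/w$ and $|\phi|\le C$.

*Step 3: averaging over the noise.* Set $z=\sigma W$ and $w=L\kappa(\delta+\sigma)$, where $\kappa\ge1$. Assume that $\kappa\sigma\le z_0$. On $\{|W|\le\kappa\}$, inequality (15) holds along the segment from $\theta$ to $\theta'$. Also,

$$
\Pr\{|W|>\kappa\}\le q\kappa^{-2},\qquad \Pr\{\sigma|W|>z_0\}\le Cw^2 .
$$

Consequently, along that segment,

$$
\pm\partial_e(\nu_{P_\vartheta}\phi)\ge(c-C\kappa^{-2})w^{-1/2}-Cw^{1/2},
\qquad \nu_{P_\vartheta}\phi^2\le Cw^{1/2}.
$$

Fix $\kappa$ large, and then take $\theta_0$ and $\sigma_0$ small. Integration gives $|\nu_{P_{\theta'}}\phi-\nu_{P_\theta}\phi|\ge c\delta w^{-1/2}$. By (2), $H^2\ge c\delta^2w^{-3/2}$. ∎

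### 4.3. Two-sided estimate

Decrease $\theta_0$ so that $\{P_\theta:|\theta|\le\theta_0\}\subset\mathcal O$. For $0<\theta_1\le\theta_0/2$, put

$$
\mathcal N_1=\{P_\theta\circ R:|\theta|<\theta_0,\ R\in\mathbb O(m)\},\qquad
\mathcal N=\{P_\theta\circ R:|\theta|\le\theta_1,\ R\in\mathbb O(m)\}.
$$

**Proposition 2.** *Let $g=m$, let $P\in\mathcal S$ be regular and folded, and assume (B2). For sufficiently small $\theta_1$ and all $\sigma\le\sigma_0$,*

$$
H^2(\nu_Q,\nu_{Q'})\asymp\frac{\varrho(Q,Q')^2}{(\varrho(Q,Q')+\sigma)^{3/2}} \tag{16}
$$

*whenever $Q,Q'\in\mathcal N_1$, or $Q\in\mathcal N$ and $Q'\in\mathcal S$. Moreover, $\varrho(P_\theta,P_{\theta'})\asymp|\theta-\theta'|$ for $|\theta|,|\theta'|\le\theta_0$.*

*Proof.* By invariance, take $Q=P_\theta$. Choose the representative of $Q'$ nearest to $Q$. If $\varrho(Q,Q')$ is small, this representative lies in $\mathcal O$, and Lemma 7 gives the upper bound. Otherwise, the upper bound follows from $H^2\le2$.

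Since $\varrho(P_\theta,P_{\theta'})\le C|\theta-\theta'|$, Lemma 8 and (8) give the lower bound in $\mathcal N_1$. Comparing Lemma 8 with the upper bound at $\sigma=0$ proves the last assertion.

If $Q'\notin\mathcal N_1$, then $\nu_{Q'}\ne\nu_P$. This follows from Lemma 6, since both $\mathcal B$ and Gaussian convolution are injective. The laws depend weakly continuously on $(Q',\sigma)$, which ranges over a compact set. Hence there are finitely many continuous functions $|\phi_j|\le1$ and $c_1>0$ such that, for small $\theta_1$,

$$
\max_j|\nu_Q\phi_j-\nu_{Q'}\phi_j|\ge c_1
\qquad(Q\in\mathcal N,\ Q'\notin\mathcal N_1,\ \sigma\le\sigma_0). \tag{17}
$$

Together with (1), this gives the remaining lower bound. ∎

## 5. Rates of identification

### 5.1. Bayesian identification and the minimax rate

Set

$$
\delta_n=n^{-2}+\sigma^{3/4}n^{-1/2}.
$$

Considering separately $\sigma\le n^{-2}$ and $\sigma>n^{-2}$ shows that

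$$
n\,\Omega_\sigma(\delta_n)\asymp1. \tag{18}
$$

For a prior $\Pi$ on $\mathcal S$, let $\Pi_n$ denote the posterior given the data. The following is our main result.

**Proposition 3.** *Let $g=m$, let $P\in\mathcal S$ be regular and folded, and assume (B1) or (B2). There are a neighbourhood $\mathcal N$ of $P$ in $\mathcal S$ and $\sigma_0>0$ such that the following statements hold for all $n\ge1$ and $\sigma\le\sigma_0$.*

*(i) If $\Pi$ is the Haar measure, then for all $Q\in\mathcal N$ and $\Lambda\ge1$,*

$$
E_Q\,\Pi_n\{Q':\varrho(Q',Q)>\Lambda\delta_n\}\le Ce^{-c\sqrt\Lambda}. \tag{19}
$$

*(ii) If $\Pi$ is equivalent to the Haar measure, then (19) holds for almost every $Q\in\mathcal N$, with constants depending on $Q$ and $\Pi$.*

*(iii) For every fixed neighbourhood $\mathcal V\subset\mathcal N$ of $P$,*

$$
\mathcal R_n(\mathcal V)\asymp n^{-2}+\sigma^{3/4}n^{-1/2}.
$$

*Proof.* Under (B1), all $Q$ near the orbit of $P$, and $\Pi$-almost all $Q$, have absolutely continuous laws $\mu_Q$. The reduction of Section 2.2 applies, so we may assume (B2).

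*Step 1: prior mass.* By Proposition 2, $\theta$ is a bi-Lipschitz coordinate on the orbits in $\mathcal N_1$. The image of the Haar measure in this coordinate has a density bounded above and below. Therefore

$$
\Pi\{\varrho(\cdot,Q)\le\delta\}\asymp\delta^r\qquad(0<\delta\le2\sqrt m), \tag{20}
$$

uniformly in $Q\in\mathcal N$. For the priors in (ii), the Lebesgue differentiation theorem gives (20) at almost every $Q\in\mathcal N$. It remains to derive (19) from (20).

*Step 2: a test.* Put $\mathcal F=\{\varrho(\cdot,Q)>\Lambda\delta_n\}$. We may assume $\Lambda\delta_n\le2\sqrt m$, since otherwise $\mathcal F$ is empty. In particular, $\sqrt\Lambda\le Cn$.

We use the testing theorem of Le Cam and Birgé [11, Appendix D]. Given laws $\nu_0,\nu_1$ at Hellinger distance $h$, there is an $n$-sample test of $\nu_0$ against $\{\nu:H(\nu,\nu_1)\le h/3\}$ whose error probabilities are at most $e^{-c_0nh^2}$. The constant $c_0>0$ is universal.

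Split $\mathcal F\cap\mathcal N_1$ into the shells

$$
2^j\Lambda\delta_n<\varrho(\cdot,Q)\le2^{j+1}\Lambda\delta_n,\qquad j\ge0 .
$$

For fixed $\kappa>0$, each shell is covered by a bounded number of $\varrho$-balls of radius $\kappa2^j\Lambda\delta_n$, centred in the shell. By (8) and (16), the testing theorem applies to each piece if $\kappa$ is small enough. By (18), its error probabilities are at most $\exp(-c\sqrt{2^j\Lambda})$. By (20), the shell has prior mass at most $C(2^j\Lambda\delta_n)^r$.

Against $\mathcal S\setminus\mathcal N_1$, use the empirical means of the functions in (17). Hoeffding's inequality gives errors at most $Ce^{-cn}$. Since $\delta_n\ge n^{-2}$ and $\sqrt\Lambda\le Cn$, these are at most $C\delta_n^re^{-c\sqrt\Lambda}$, after decreasing $c$.

The supremum $\mathsf T$ of all these tests satisfies

$$
E_Q\mathsf T\le Ce^{-c\sqrt\Lambda},\qquad
\int_{\mathcal F}E_{Q'}(1-\mathsf T)\,\Pi(dQ')\le C\delta_n^re^{-c\sqrt\Lambda}. \tag{21}
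$$

*Step 3: the posterior.* Since the supports may move, Kullback–Leibler divergences can be infinite. We use Le Cam's device [10] of replacing the true law by a local prior mixture. For $0<\tau\le1$, put

$$
\mathcal G=\{\varrho(\cdot,Q)\le\tau\delta_n\},\qquad
\bar\nu=\frac1{\Pi(\mathcal G)}\int_{\mathcal G}\nu_{Q'}^{\otimes n}\,\Pi(dQ').
$$

By (1), (8), (16) and (18), $\|\bar\nu-\nu_Q^{\otimes n}\|_{TV}\le C\tau^{1/4}$. The measure $\Pi(\mathcal G)\bar\nu$ is bounded above by the marginal law of the data. The definition of the posterior, (20) and (21) therefore give

$$
\bar\nu\big[(1-\mathsf T)\Pi_n(\mathcal F)\big]
\le\frac1{\Pi(\mathcal G)}\int_{\mathcal F}E_{Q'}(1-\mathsf T)\,\Pi(dQ')
\le C\tau^{-r}e^{-c\sqrt\Lambda}.
$$

Thus

$$
E_Q\Pi_n(\mathcal F)\le C\tau^{1/4}+C\tau^{-r}e^{-c\sqrt\Lambda}.
$$

Taking $\tau=\exp(-c\sqrt\Lambda/(2r))$ proves (i) and (ii).

*Step 4: minimax risk.* For the Haar prior, let $\widehat P\in\mathcal S$ minimize $\int\varrho(\widehat P,Q')\,\Pi_n(dQ')$. The triangle inequality gives

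$$
\varrho(\widehat P,Q)\le2\int\varrho(Q',Q)\,\Pi_n(dQ').
$$

Integrating (19) yields $E_Q\varrho(\widehat P,Q)\le C\delta_n$.

Conversely, take $Q=P_\theta\in\mathcal V$ with $|\theta|=\tau\delta_n$, for a small fixed $\tau$. Then $nH^2(\nu_P,\nu_Q)\le C\tau^{1/2}\le1/4$, and (3) gives the lower bound. ∎

**Remark 3.** The prior in Step 7 of [17] is the image of a Gaussian vector under the exponential map of the Stiefel manifold [9]. This map is analytic and locally invertible at $0$. It is onto, because the manifold is compact and connected. A nondegenerate Gaussian vector therefore gives a prior equivalent to the Haar measure. Part (ii) applies to it, provided its centre and covariance are fixed independently of the data.

### 5.2. Maximum likelihood

Step 6 of [17] uses maximum likelihood. For $g=m$ and under (B1), the exact likelihood is

$$
L_n(Q)=\prod_{i=1}^n\rho_Q(\eta^{(i)}),\qquad
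\rho_Q(x)=(2\pi)^{-m/2}\sum_{\xi\in\mathbb R^m:\,Q(\xi)=x}\frac{e^{-|\xi|^2/2}}{|J_Q(\xi)|},
$$

with $1/0=\infty$. We use essential suprema, so the conclusion does not depend on this convention.

**Proposition 4.** *Let $g=m$, let $p$ be odd, assume (B1), and let the true map $P$ be regular. Almost surely, for every open set $\mathcal V\subset\mathcal S$ containing a regular folded map,*

$$
\operatorname*{ess\,sup}_{Q\in\mathcal V}L_n(Q)=\infty\qquad\text{for all sufficiently large }n .
$$

*Proof.* By second countability, it suffices to treat one $\mathcal V$. Let $Q_0\in\mathcal V$ be regular and folded. Shrink $\mathcal V$ so that (R1) and the growth bound in (5) hold uniformly on it.

By Lemma 2, each data point then has a preimage under every $Q\in\mathcal V$, in a bounded set independent of $Q$. Each factor of $L_n$ is therefore bounded below on $\mathcal V$ by a positive number.

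Apply the normal form (12) at $Q_0$, with $\mathcal B=\mathrm{id}$ and $z=0$, and denote the family by $Q_\vartheta$. Since $\partial_e\zeta\ne0$, the points $(x',\zeta_{\vartheta,0}(x'))$ with $Q_\vartheta\in\mathcal V$ cover an open set. The map $P$ is onto, so $\mu_P$ has full support. Almost surely, some $\eta^{(i)}$ lies in this open set.

Move $\vartheta$ so that $\zeta_{\vartheta,0}(x')$ decreases by a small $s>0$. Then $\eta^{(i)}$ has the noncritical preimages $t=\pm\sqrt s$. They contribute at least $cs^{-1/2}$ to the density. By the implicit function theorem, half this lower bound persists on an open subset of $\mathcal V$. Letting $s\to0$ proves the claim for every $n\ge i$. ∎

Thus, for odd $p$, the likelihood eventually becomes unbounded near every regular folded map, however far that map is from the truth.

### 5.3. Cases in which $n^{-1/2}$ cannot be improved

**Proposition 5.** *Let $\mathcal B$ and $\sigma$ be arbitrary. Then $\mathcal R_n(\mathcal V)\ge cn^{-1/2}$ in each of the following cases:*

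*(i) $g=m$, $P$ is regular, and $\mathcal V$ is a neighbourhood of $P$ in the unconstrained space $\mathcal P$;*

*(ii) $g=m$, $P\in\mathcal S$ is regular and unfolded, and $\mathcal V$ is a neighbourhood of $P$ in $\mathcal S$;*

*(iii) $g>m$, $P$ lies outside a null subset of $\mathcal S$, and $\mathcal V$ is a neighbourhood of $P$ in $\mathcal S$.*

*Proof.* The orbit of $P$ is a compact submanifold. It suffices to find a smooth curve $P_t$ in the model through $P$, not tangent to the orbit, with $H(\mu_{P_t},\mu_P)\le C|t|$. Then $\varrho(P_t,P)\ge c|t|$ for small $t$, and (3) applies with $t=cn^{-1/2}$.

In case (ii), Lemma 7 allows any curve not tangent to the orbit.

In the other cases we take $P_t=P\circ T_t$, where $T_t$ is a smooth curve of affine maps through the identity. The law of $T_t(\Xi)$ is Gaussian and lies within Hellinger distance $C|t|$ of $\gamma$. The required bound follows. In case (i), take $T_t(\xi)=\xi+te_1$. The tangent $DP\,e_1$ is not of the form $DP\,A\xi$, since $J_P\not\equiv0$.

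In case (iii), almost every $P$ satisfies (R6), since the projection on the first $m$ coordinates does. Almost every $P$ also has the property that $DP\,v\equiv0$, with $v$ affine, forces $v=0$. An example is any map with $P_1=|\xi|^2$ and $P_2=\sum_i i\xi_i^2$. The first component forces $v=A\xi$ with $A$ skew-symmetric, and the second forces $A=0$. Both conditions are Zariski open, and Remark 1 transfers them to $\mathcal S$.

Consider the map

$$
(b,S)\longmapsto M\big(P(b+(I+S)\,\cdot\,)\big),\qquad b\in\mathbb R^g,\quad S=S^T .
$$

By (4), its derivative at $0$ is $(E[s_vP^\beta])_{1\le|\beta|\le2}$, where $v=b+S\xi$. The $s_v$ range over all centred polynomials of degree at most $2$. By (R6), the derivative is onto.

Since $g(g+3)/2>m(m+3)/2$, the level set through $0$ contains a smooth curve with nonzero tangent $(b,S)$. This gives $P_t\in\mathcal S$. If its tangent $DP\,v$ were tangent to the orbit, then $b+S\xi=A\xi$ with $A$ skew-symmetric. That would force $b=0$ and $S=0$. ∎

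### 5.4. Germs of lower dimension

When $g<m$, the law is carried by an algebraic variety of positive codimension. A dimension count of the kind used by Sontag [22] then leads to exact recovery.

**Proposition 6.** *Let $g<m$, let $\sigma=0$, and let $\mathcal B$ be injective. For almost every $P\in\mathcal S$ and every*

$$
n>\dim\mathcal S=mN-m(m+1)/2,
$$

*the following holds almost surely. The only $Q\in\mathcal S$ for which all the data lie in $\mathcal B(Q(\mathbb R^g))$ are the maps $P\circ R$, with $R\in\mathbb O(g)$.*

*Proof.* We may take $\mathcal B=\mathrm{id}$.

*Step 1: the data determine the variety.* Put $Z_Q=\{\xi\in\mathbb R^g:P(\xi)\in Q(\mathbb R^g)\}$. Consider the tuples $(Q,\xi^1,\dots,\xi^n)$ with $\dim Z_Q<g$ and all $\xi^i\in Z_Q$. They form a semialgebraic set of dimension at most $\dim\mathcal S+n(g-1)<ng$. Its projection on $(\mathbb R^g)^n$ is null. Almost surely, therefore, $Z_Q$ has interior points for every $Q$ compatible with the data.

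*Step 2: the variety determines $P$ up to an affine map.* For almost every $P$, condition (R1) holds, $DP(0)$ is injective, and $P^{-1}(P(0))=\{0\}$ in $\mathbb C^g$. The last property follows from the count used for (R3), since $g<m$. Lemma 5 and (5) give $Q=P\circ T$ with $T$ real and affine. The map $T$ is invertible, because the range of $Q$ has dimension $g$.

*Step 3: the Stiefel constraint makes $T$ orthogonal.* We claim that, for almost every $P\in\mathcal P$, the equality $M(P\circ T)=M(P)$ forces $T(\Xi)$ to have law $\gamma$. This property is invariant under affine maps of the target, so by Remark 1 it will finish the proof.

Let $F=(P_1,\dots,P_g)$. For a nondegenerate Gaussian law $\gamma'$, let $M_F(\gamma')$ be the first and second moments of $F$ under $\gamma'$. This is a polynomial function of the mean and covariance of $\gamma'$, between spaces of equal dimension.

Its Jacobian is not identically zero for $F=\mathrm{id}$, and hence for almost every $F$. For such $F$, the fibre of $M_F$ through almost every $\gamma'$ is finite.

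Let $\mathcal E$ be the set of $F$ for which the fibre through $\gamma$ is infinite. Since $M_{F\circ T}(\gamma')=M_F(T_\#\gamma')$, we have $F\circ T\notin\mathcal E$ for almost every pair $(F,T)$. By Fubini's theorem, this holds for one invertible $T$ and almost every $F$. Composition with $T$ is a linear automorphism, so $\mathcal E$ is null.

Fix $F\notin\mathcal E$. Each of the finitely many laws $\gamma'\ne\gamma$ in the fibre can preserve $M(P)$ only if

$$
\int P_{g+1}\,d(\gamma'-\gamma)=0 .
$$

Since $p\ge2$, this is a nontrivial linear condition on $P_{g+1}$. Almost every $P_{g+1}$ violates all these conditions. This proves the claim, and $T(\Xi)\sim\gamma$ means that $T\in\mathbb O(g)$. ∎

## 6. Conclusion

For generic coefficients in the correctly specified model of [17], and exact data that determine the Karhunen–Loève coordinates, the attainable accuracy depends on the dimension of the germ.

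| Germ dimension | Identification error, modulo $\mathbb O(g)$ |
|---|---|
| $g<m$ | almost surely zero once $n>\dim\mathcal S$ |
| $g=m$, folded map | local minimax risk of order $n^{-2}$ |
| $g=m$, unfolded map | local minimax risk at least $cn^{-1/2}$ |
| $g>m$ | local minimax risk at least $cn^{-1/2}$ |

In the folded case, the caustic determines the map to first order up to an affine change of the germ. The Stiefel constraint reduces that change to an orthogonal one. The posterior attains the resulting rate. Under (B2), small Gaussian noise adds a term of exact order $\sigma^{3/4}n^{-1/2}$.

The constants depend on $m$, $p$, $\mathcal B$ and the true map. They may be large when the folds lie far in the Gaussian tail. The exceptional set includes all maps of degree less than $p$, and in particular the Gaussian model. Rates at these points remain open, as do rates for observation maps that do not determine $\eta$.

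## References

[1] M. Arnst, R. Ghanem and C. Soize, Identification of Bayesian posteriors for coefficients of chaos expansions, *J. Comput. Phys.* 229 (2010).

[2] O. J. Assaad, Correlated Gaussian moments determine polynomials up to orthogonal equivalence, arXiv:2608.14475.

[3] K. Barański, Y. Gutman and A. Śpiewak, A probabilistic Takens theorem, *Nonlinearity* 33 (2020).

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] V. I. Bogachev, E. D. Kosov and G. I. Zelenov, Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality, *Trans. Amer. Math. Soc.* 370 (2018).

[6] S. Chen, J. Li, Y. Li and A. R. Zhang, Learning polynomial transformations, arXiv:2204.04209.

[7] V. Chernozhukov and H. Hong, Likelihood estimation and inference in a class of nonregular econometric models, *Econometrica* 72 (2004).

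[8] C. Desceliers, R. Ghanem and C. Soize, Maximum likelihood estimation of stochastic chaos representations from experimental data, *Int. J. Numer. Methods Eng.* 66 (2006).

[9] A. Edelman, T. A. Arias and S. T. Smith, The geometry of algorithms with orthogonality constraints, *SIAM J. Matrix Anal. Appl.* 20 (1998).

[10] L. Le Cam, Convergence of estimates under dimensionality restrictions, *Ann. Statist.* 1 (1973).

[11] S. Ghosal and A. van der Vaart, *Fundamentals of Nonparametric Bayesian Inference*, Cambridge University Press, 2017.

[12] R. Gruhlke and M. Eigel, Generative modeling with low-rank Wasserstein polynomial chaos expansions, arXiv:2203.09358.

[13] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[14] I.-W. Kim, Algebraic singularity method for mass measurements with missing energy, *Phys. Rev. Lett.* 104 (2010).

[15] Vik. S. Kulikov, On Chisini's conjecture, *Izv. Math.* 63 (1999).

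[16] I. Nourdin and G. Poly, Convergence in total variation on Wiener chaos, *Stochastic Process. Appl.* 123 (2013).

[17] A. Nouy and C. Soize, Random fields representations for stochastic elliptic boundary value problems and statistical inverse problems, arXiv preprint, April 2013; *European J. Appl. Math.* 25 (2014).

[18] T. Sauer, J. A. Yorke and M. Casdagli, Embedology, *J. Stat. Phys.* 65 (1991).

[19] R. L. Smith, Maximum likelihood estimation in a class of nonregular cases, *Biometrika* 72 (1985).

[20] R. L. Smith, Nonregular regression, *Biometrika* 81 (1994).

[21] C. Soize, Identification of high-dimension polynomial chaos expansions with random coefficients for non-Gaussian tensor-valued random fields using partial and limited experimental data, *Comput. Methods Appl. Mech. Engrg.* 199 (2010).

[22] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.* 12 (2002).
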